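# On the complexity of pure exploration with many arms: the exact trade-off between arms and confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Marjani, Kocák and Garivier asked how the number of arms $K$ and the risk $\delta$ trade off in pure exploration, and whether one strategy can be optimal both for small $\delta$ and for large $K$. We answer both questions, with the exact constant, for Gaussian bandits and every task whose loss depends continuously on the empirical distribution of the means and returned labels. An example is to recover, with a prescribed F1 score, the arms within $\varepsilon$ of the top fraction of a library.

If the means have limiting distribution $F$, then as $K\to\infty$ and $\delta\to0$ the optimal sample complexity is $K\,t_F(\log(1/\delta)/K)$ to first order. This holds at every limiting ratio, for all but countably many tolerances. The curve $t_F$ is the value of a game between a stopping rule for one arm and an adversary who solves an entropic optimal transport problem. Its slope at infinity is the usual characteristic time. The lower bound applies to all adaptive algorithms, even those that know the means up to a permutation, and a single algorithm attains it without knowing $F$. We compute the curve on two examples. One shows that lower bounds of the customary form $f\log(1/\delta)+g$ can miss the truth by an arbitrarily large factor.

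## 1 Introduction

A screening campaign samples $K$ candidates and must return an answer that is wrong with probability at most $\delta$. Write $L=\log(1/\delta)$. For fixed $K$ and $\delta\to0$, the optimal cost is $T^*L$, where the characteristic time $T^*$ comes from a max-min program, and Track-and-Stop strategies attain it [GK16, DK19]; see also [DS26].

Al Marjani, Kocák and Garivier [AKG22] developed this theory for the problem of finding all $\varepsilon$-good arms, introduced by [MJTN20]. They also proved a second lower bound, linear in $K$ and averaged over permutations in the manner of [SJR17], which can far exceed $T^*L$. In their simulations, Track-and-Stop loses to elimination methods beyond a few dozen arms. On their drug-discovery data they report the F1 score rather than exact recovery. They closed by asking for the trade-off between $K$ and $\delta$, and for strategies that are optimal on both sides of it.

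We settle this question for tasks in which an answer is judged by a continuous score. Our contributions are the following.

- We define a *characteristic curve* $c\mapsto t_F(c)$ through a problem involving one arm. When $L/K\to c$, every $\delta$-correct algorithm needs $K t_F(c)$ samples to first order (Theorem 1). The proof extracts a one-arm rule from a typical run of an arbitrary algorithm, and then changes measure to an instance drawn from the observed data.
- We give one algorithm that matches this bound for every $F$ and every $c\in[0,\infty]$ (Theorem 2). The resulting description of the optimal cost is uniform in $\delta\in(0,1)$ (Corollary 3).
- We give a dual form of the adversary's problem, which provides our stopping rule (Section 3).
- We find the curve in closed form for two-point classification with a small gap. For the detection of a rare type of arm, we show that it has three phases, which no bound affine in $L$ can follow (Section 4).

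Earlier results that hold jointly in $K$ and $\delta$ typically concern one problem and determine its complexity up to constant or logarithmic factors. Besides [SJR17, MJTN20, AKG22], they include the recent proofs of the gap-entropy conjecture for best-arm identification [AKL26, YZZ26], and fixed-confidence results for infinite reservoirs [LV21, WBH+22, GS23]. The lower bound of [LV21] also decomposes an adaptive algorithm into single-arm components.

The closest antecedent of our rate function is the exponent of Chen and Wang [CW18] for testing two hypotheses from anonymous sensors, each observed once; see also [MW18]. That setting has no sampling decisions and no labels to return. Entropy minimization under two marginal constraints is Schrödinger's problem [Léo14]. Replacing a fixed parameter vector by its empirical distribution goes back to [Rob51], and one-arm relaxations of many-armed problems to [Whi88].

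As in [AKG22], rewards are Gaussian with unit variance. We do not cover exact identification, or benchmarks such as the maximum that a single arm can overturn. Such tasks scale differently: if raising any one arm invalidates every correct answer, the usual change of measure forces $\Omega(L)$ pulls of each arm, whereas all our tasks cost $O(K+L)$.

Section 2 states the main results. Sections 3 and 4 study the optimization problem behind them. The longer proofs are in the appendices.

## 2 Lower bound and asymptotically matching algorithm

### 2.1 Tasks

Let $\Theta\subset\mathbb R$ be compact, with diameter $d>0$. An instance is a vector $\boldsymbol\mu\in\Theta^K$, and arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. An *answer* consists of a verdict $z\in\mathcal Z$ and labels $\boldsymbol y\in\mathcal Y^K$. The sets $\mathcal Z$ and $\mathcal Y$ are finite, and either may be a singleton.

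Let $F_{\boldsymbol\mu}$ be the empirical law of the $\mu_a$, and $\Gamma_{\boldsymbol\mu,\boldsymbol y}$ that of the pairs $(\mu_a,y_a)$. Spaces of laws carry the weak topology, which on compact spaces is metrized by the Wasserstein distance $W_1$. We write $\Gamma g$ for $\int g\,d\Gamma$.

A *task* is a family of continuous losses $\ell_z:\mathcal P(\Theta\times\mathcal Y)\to\mathbb R$ and a tolerance $\eta$. The answer $(z,\boldsymbol y)$ is *correct* for $\boldsymbol\mu$ if $\ell_z(\Gamma_{\boldsymbol\mu,\boldsymbol y})\le\eta$. An algorithm with stopping time $\tau$ is *$\delta$-correct* if, on every instance in $\Theta^K$, it returns an incorrect answer with probability at most $\delta$. We assume that the tolerance exceeds the loss attainable with known means:
$$\eta>\eta_0\triangleq\sup_{G\in\mathcal P(\Theta)}\ \min_z\ \min_{\Gamma\text{ with first marginal }G}\ell_z(\Gamma).$$

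**Example: all $\varepsilon$-good arms with an F1 guarantee.** Take $\mathcal Y=\{0,1\}$, $\alpha\in(0,1)$ and $\varepsilon,\beta>0$. For $(\lambda,Y)\sim\Gamma$ with first marginal $G$, let $b(G)=\alpha^{-1}\int_{1-\alpha}^1G^{-1}(v)\,dv$ be the mean of the top $\alpha$-fraction. Averaged quantiles are also used as benchmarks in [GS23]. Count errors within $\beta$ of the threshold fractionally, using the weights $w_\pm=\min\{1,(\pm(\lambda-b(G)+\varepsilon))_+/\beta\}$. Set
$$\mathrm{FP}=\mathbb E[Yw_-],\qquad \mathrm{FN}=\mathbb E[(1-Y)w_+],\qquad \mathrm{TP}=\mathbb E[Y]-\mathrm{FP},$$
$$\ell(\Gamma)=1-\frac{2\,\mathrm{TP}}{2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN}}.$$
The denominator is at least $\mathbb E[w_+]>0$, so $\ell$ is continuous, and $\eta_0=0$.

Other tasks include classification under any continuous per-arm loss, and tests with an indifference zone on any continuous functional of $F_{\boldsymbol\mu}$.

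### 2.2 Lower bound

A *rule* $\rho$ is a randomized sequential procedure for a single arm. It makes $N\ge0$ pulls, with reward sum $S$, and returns a label $Y$. Let $P^\rho_\lambda$ be the law of the outcome $\xi=(N,S,Y)$ on $\{N<\infty\}$ when the mean is $\lambda$. This measure has mass at most one. For $G\in\mathcal P(\Theta)$, put
$$(G\otimes P^\rho)(d\lambda,d\xi)=G(d\lambda)P^\rho_\lambda(d\xi),\qquad P^\rho_G=\int P^\rho_\lambda\,G(d\lambda).$$
We write $\mathbb E^\rho_G$ for expectation when the mean is drawn from $G$.

Fix $F\in\mathcal P(\Theta)$ and a rule with $\mathbb E^\rho_F N<\infty$. Let $\Gamma_\rho$ be the joint law of the mean and the label under $F\otimes P^\rho$. For $\Gamma\in\mathcal P(\Theta\times\mathcal Y)$ with first marginal $G$, define
$$I_\rho(\Gamma)\triangleq\inf\big\{\mathrm{KL}(\pi\,\|\,G\otimes P^\rho)\ :\ \text{under }\pi,\ (\lambda,Y)\sim\Gamma\text{ and }\xi\sim P_F^\rho\big\},\tag{1}$$
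with $\inf\emptyset=\infty$. Informally, $e^{-KI_\rho(\Gamma)}$ is the chance that $K$ arms from a population $G$ produce the histogram of outcomes predicted by $F$, while their means and labels are paired as in $\Gamma$.

For large $L/K$ we use a simpler quantity. Let $R$ be the law of a triple $(\mu,W,Y)\in\Theta\times[0,\infty)\times\mathcal Y$ with $\mu\sim F$, and set
$$I_R(\Gamma)\triangleq\inf\big\{\mathbb E[W(\mu-\lambda)^2/2]\ :\ (\mu,W,Y)\sim R,\ (\lambda,Y)\sim\Gamma\big\}.$$

**Definition 1.** Let $\mathrm{Alt}_z(\eta)=\{\Gamma:\ell_z(\Gamma)>\eta\}$. The *characteristic curve* is defined for $0<c<\infty$ by
$$t_F(c,\eta)\triangleq\inf_{\rho,z}\Big\{\mathbb E_F^\rho N\ :\ \inf_{\Gamma\in\mathrm{Alt}_z(\eta)}I_\rho(\Gamma)\ge c\Big\}.$$
At the two ends we set
$$t_F(0,\eta)\triangleq\inf_{\rho,z}\big\{\mathbb E_F^\rho N:\ell_z(\Gamma_\rho)\le\eta\big\},\qquad
T_F^*(\eta)\triangleq\inf_{R,z}\Big\{\mathbb E_R W:\inf_{\Gamma\in\mathrm{Alt}_z(\eta)}I_R(\Gamma)\ge1\Big\}.$$

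The constant $T_F^*$ is the population version of the characteristic time of [GK16, DK19], with $W$ playing the role of the allocation.

**Theorem 1.** *Let $K\to\infty$, $F_{\boldsymbol\mu}\to F$ and $L/K\to c\in[0,\infty]$. Run any sequence of $\delta$-correct algorithms on a uniformly random permutation of $\boldsymbol\mu$.*

1. *If $c<\infty$ and $\theta<t_F(c,\eta)$, then $\mathbb P(\tau\le\theta K\text{ and the answer is correct})\to0$.*
2. *If $c=\infty$ and $\theta<T_F^*(\eta)$, then $\mathbb P(\tau\le\theta L)\to0$.*

The algorithms may be designed with knowledge of $\boldsymbol\mu$, though not of the permutation. The proof is in Appendix A.

### 2.3 Algorithm

Our algorithm estimates $F_{\boldsymbol\mu}$ from a small pilot, runs one rule on every arm, and checks a few additive statistics.

**Stopping rule.** A *plan* consists of a rule $\rho$ with bounded $N$, a verdict $z$, and triples $(f_j,g_j,b_j)_{j\le J}$. Here $f_j$ is a bounded function of one run of $\rho$, $g_j\in C(\Theta\times\mathcal Y)$, and $b_j\in\mathbb R$. The plan is *valid* if
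$$\mathbb E_\lambda^\rho\exp\big(f_j+g_j(\lambda,Y)\big)\le1\qquad\text{for all }j\text{ and }\lambda\in\Theta,\tag{2}$$
$$\max_j\,(b_j+K\,\Gamma g_j)\ge\log(2J/\delta)\qquad\text{for all }\Gamma\in\mathrm{Alt}_z(\eta).\tag{3}$$
After running $\rho$ independently on all arms, let $Z_j$ be the sum of $f_j$ over the arms. The plan *accepts* if $Z_j\ge b_j$ for all $j$. We allow $J=0$ when $\mathrm{Alt}_z(\eta)$ is empty.

**Sampling rule.** Let $k=\lfloor K^{1/3}\rfloor$. A plan is *reliable at $G$* if $K\mathbb E_G^\rho f_j>b_j$ for all $j$ and
$$\sum_j\frac{K\|f_j\|_\infty^2}{(K\mathbb E_G^\rho f_j-b_j)^2}\le\frac1k.\tag{4}$$
By Chebyshev's inequality, such a plan accepts with probability at least $1-1/k$ whenever $F_{\boldsymbol\mu}=G$. We use the cheapest valid plan that is reliable near the pilot estimate.

**Algorithm 1: Plan and Certify.** *Input:* the task, $K$ and $\delta$.

1. Draw $k$ arms uniformly with replacement and pull each $k$ times. Round the empirical means to a fixed finite $(1/k)$-net of $\Theta$. Let $\mathcal B$ be the $W_1$-ball of radius $k^{-1/4}$ around their empirical law.
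2. Consider the valid plans that satisfy $N\le k^{1/8}(1+L/K)$ and are reliable at every $G\in\mathcal B$. Choose one that minimizes $\sup_{G\in\mathcal B}\mathbb E^\rho_GN$ to within $1/k$. If there is none, go to step 4.
3. Run its rule on every arm with fresh samples. If the plan accepts, return its verdict and the labels obtained.
4. Otherwise pull every arm $\lceil C(1+L/K)\rceil$ more times, where $C$ depends only on the task. Project the new empirical means onto $\Theta$, and return an answer of least loss for this vector.

**Theorem 2.** *There is $K_0$, depending only on the task, such that Algorithm 1 is $\delta$-correct for all $K\ge K_0$ and $\delta\in(0,1)$. If $K\to\infty$, $F_{\boldsymbol\mu}\to F$ and $L/K\to c$, then for every $\eta'\in(\eta_0,\eta)$,*
$$\limsup\frac{\mathbb E_{\boldsymbol\mu}\tau}{K}\le t_F(c,\eta')\quad\text{if }c<\infty,\qquad
\limsup\frac{\mathbb E_{\boldsymbol\mu}\tau}{L}\le T^*_F(\eta')\quad\text{if }c=\infty.$$

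The proof is in Appendix B.

**Remark 1.** The functions $t_F(c,\cdot)$ and $T_F^*$ are nonincreasing. They are finite on $(\eta_0,\infty)$, by Theorem 1 applied to step 4 alone. Hence, for each $F$ and $c$, they are continuous outside a countable set of tolerances. At all other tolerances, *the constants in Theorems 1 and 2 coincide*.

**Remark 2.** Step 2 optimizes over objects that describe a single arm. We make no claim about its running time.

### 2.4 All confidence levels at once

Let $\mathcal C_\eta(\boldsymbol\mu,\delta)$ be the infimum, over $\delta$-correct algorithms, of $\mathbb E\tau$ averaged over the permutations of $\boldsymbol\mu$. This is the benchmark used in the second lower bound of [AKG22].

**Corollary 3.** *Let $\eta_0<\eta'<\eta<\eta''$. As $K\to\infty$ with $F_{\boldsymbol\mu}\to F$, uniformly in $\delta\in(0,1)$,*
$$(1-\delta)K\,t_F\!\Big(\frac LK,\eta''\Big)-o(K+L)\ \le\ \mathcal C_\eta(\boldsymbol\mu,\delta)\ \le\ (1-\delta)K\,t_F\!\Big(\frac LK,\eta'\Big)+o(K+L).$$

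The factor $1-\delta$ reflects the option of answering blindly with probability almost $\delta$. The proof, in Appendix C, also shows that
$$\lim_{c\to0}t_F(c,\eta)=t_F(0,\eta),\qquad\lim_{c\to\infty}t_F(c,\eta)/c=T_F^*(\eta),$$
at every $\eta$ where the corresponding right-hand side is continuous. When $t_F(0,\eta')=0$ and $L=o(K)$, the corollary says only that the cost is $o(K)$.

## 3 Solving the min problem: Dual certificates

For a state $x=(n,s)\in\mathcal X\triangleq\{0,1,\dots\}\times\mathbb R$, put
$$p_\lambda(x)=e^{\lambda s-n\lambda^2/2},\qquad p_G=\int p_\lambda\,G(d\lambda),\qquad G(d\lambda\mid x)=\frac{p_\lambda(x)}{p_G(x)}G(d\lambda).$$
Wald's likelihood-ratio identity [Wal47] gives $dP^\rho_\lambda=(p_\lambda/p_F)\,dP^\rho_F$.

If $N$ is bounded and $\hat\mu=S/\max(N,1)$, the objective in (1) therefore equals
$$\mathbb E_\pi\big[N(\hat\mu-\lambda)^2/2\big]+\mathrm{Inf}_\pi(\lambda;\xi),$$
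up to a term that depends only on $(F,\rho)$. Here $\mathrm{Inf}$ denotes mutual information. The adversary thus pays the familiar weighted quadratic cost plus an entropy penalty. The penalty can be neglected when every arm is pulled many times, but not when $L$ is of order $K$.

In the next two lemmas, $\rho$ is a rule with $\mathbb E^\rho_FN<\infty$ and $Q=P^\rho_F$.

**Lemma 4.**

1. *$I_\rho$ is convex and nonnegative, and $I_\rho(\Gamma_\rho)=0$.*
2. *If $Q(N\ge1)>0$, then $I_\rho$ has no other zero.*
3. *If $\eta'<\eta$ and $I_\rho\ge c>0$ on $\mathrm{Alt}_z(\eta')$, then $I_\rho>c$ on $\{\ell_z\ge\eta\}$. The same holds for $I_R$.*

*Proof.* (1) The divergence is jointly convex, and $G\otimes P^\rho$ is linear in $\pi$ and has mass at most one. The choice $\pi=F\otimes P^\rho$ gives zero.

(2) Sublevel sets of the divergence are weakly compact, so a zero infimum is attained. This forces $\pi=G\otimes P^\rho$, hence $P_G^\rho=Q$. Thus, for some $n\ge1$, we have $p_G(n,s)=p_F(n,s)$ on a set of $s$ of positive Lebesgue measure. These analytic functions are the Laplace transforms of $e^{-n\lambda^2/2}G(d\lambda)$ and $e^{-n\lambda^2/2}F(d\lambda)$. So $G=F$ and $\Gamma=\Gamma_\rho$.

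(3) If $\ell_z(\Gamma)\ge\eta$, then $(1-u)\Gamma+u\Gamma_\rho\in\mathrm{Alt}_z(\eta')$ for small $u>0$. Convexity gives $c\le(1-u)I_\rho(\Gamma)$. The function $I_R$ is also convex, and vanishes at the law of $(\mu,Y)$. ∎

**Lemma 5.**

1. *If $f(\xi)$ and $g(\lambda,y)$ are bounded and $\int e^{f+g(\lambda,\cdot)}dP^\rho_\lambda\le1$ for all $\lambda$, then $I_\rho(\Gamma)\ge Qf+\Gamma g$.*
2. *Let $c<I_\rho(\Gamma)$. There are an integer $n_1$, a bounded $f(\xi)$ that is constant on $\{N>n_1\}$, and a continuous $g$, such that $Qf+\Gamma g>c$ and (2) holds for every truncation of $\rho$ at a time larger than $n_1$.*

*Proof.* Put $\Pi=G\otimes P^\rho$, a nonzero finite measure. For bounded $f$ and $g$, the Gibbs variational formula reads
$$\sup_\pi\{\pi(f+g)-\mathrm{KL}(\pi\|\Pi)\}=\log\int e^{f+g}\,d\Pi.$$
This gives (1).

For (2), keep $\Pi$ fixed. Let $\Phi(Q',\Gamma')$ be the infimum of $\mathrm{KL}(\pi\|\Pi)$ over probability laws with marginals $Q'$ and $\Gamma'$. As a function on pairs of finite signed measures, $\Phi$ is convex and has weakly compact sublevel sets. By the formula above, its conjugate is $\log\int e^{f+g}d\Pi$. A proper, convex, lower semicontinuous function equals its biconjugate (Fenchel–Moreau; see [DZ98, Lemma 4.5.8]). Hence there are bounded continuous $f_0,g_0$ with
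$$Qf_0+\Gamma g_0-\log\int e^{f_0+g_0}d\Pi>c.$$

Let $f=f_0$ on $\{N\le n_1\}$ and $f=-B$ elsewhere, for a constant $B$. Set
$$h(\lambda)=\mathbb E^\rho_\lambda\big[e^{f_0+g_0(\lambda,Y)};N\le n_1\big]+e^{\|g_0\|_\infty-B},\qquad g=g_0-\log h.$$
The function $h$ is positive and continuous, because the law of $n_1$ rewards is continuous in $\lambda$ in total variation. By construction, (2) holds for every truncation beyond $n_1$. Jensen's inequality gives
$$G(\log h)\le\log\Big(\int e^{f_0+g_0}d\Pi+e^{\|g_0\|_\infty-B}\Big).$$
It remains to take $B$ large, and then $n_1$ so large that $Qf$ is close to $Qf_0$. ∎

## 4 Solving the max-min problem: Two explicit curves

Both propositions are proved in Appendix D. We write $\mathrm{kl}$ for the divergence between Bernoulli laws.

**Classification with a Hamming guarantee.** Let $\Theta=\mathcal Y=\{0,\Delta\}$ with $\Delta>0$, let $\ell(\Gamma)=\Gamma(\lambda\ne Y)$, and let $F$ be uniform. Put $\Psi(w)=(1-2w)\log\frac{1-w}{w}$.

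**Proposition 6.** *Let $0<\eta\le1/3$ and $c\ge0$, and let $w_c\in(0,\eta]$ solve $\mathrm{kl}(\eta,w_c)=c$. Then*
$$\frac{2\Psi(w_c)}{\Delta^2}\le t_F(c,\eta)\le\frac{2\Psi(w_c)}{\Delta^2}+\frac4\Delta+2.$$

For small $\Delta$ this identifies the whole curve. The leading term starts at $2\Psi(\eta)/\Delta^2$, rises like $\sqrt c$, and ends with slope $2/(\eta\Delta^2)$.

**Detecting a rare type of arm.** The hard instance of [AKG22] hides one better arm among many similar ones. Here is a tolerant analogue. Let $\Theta=\{0,1\}$ and $0<\alpha\le1/8$, with a single label and two verdicts. Writing $p=G(\{1\})$, take
$$\ell_+=\alpha-p,\qquad\ell_-=p-3\alpha/2.$$
Then $\eta_0=-\alpha/4$. Let $F(\{1\})=2\alpha$.

**Proposition 7.** *For all $c\ge0$ and $|\eta|\le\alpha/8$, up to universal constant factors,*
$$t_F(c,\eta)\asymp\min\{c/\alpha,\ 1+c\}.$$

The cost is thus of order $L/\alpha$ until $L\approx\alpha K$, stays of order $K$ until $L\approx K$, and is of order $L$ afterwards.

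Consider any lower bound $fL+g$ that is valid for all $\delta\le1/2$, where $f$ and $g$ depend arbitrarily on the instance. Take $\eta=0$. By Theorem 2, the bound is at most $o(K)$ at $L=\log K$ and at most $O(K)$ at $L=K$. Being affine, it is at most $O(\alpha K)$ at $L=\alpha K$ for large $K$. The true cost there is of order $K$. *Every such bound therefore loses a factor $\Omega(1/\alpha)$.*

## 5 Conclusion

For continuous symmetric tasks with many arms, the trade-off between $K$ and $\delta$ is described by one curve, defined through a single arm, and one algorithm attains all of it. The characteristic time and the cost at moderate confidence are the two ends of this curve, and Proposition 7 shows that their sum can be far below its middle. Three questions remain: to compute near-optimal plans efficiently, to find the rate of convergence in $K$, and to treat losses that also depend on a few individual arms.

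## References

- [AKG22] A. Al Marjani, T. Kocák, A. Garivier. On the complexity of All ε-Best Arms Identification. arXiv:2202.06280, 2022.
- [AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- [CW18] W.-N. Chen, I-H. Wang. Anonymous heterogeneous distributed detection: optimal decision rules, error exponents, and the price of anonymity. arXiv:1805.03554, 2018.
- [DK19] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
- [DS26] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- [DZ98] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- [GS23] X.-Y. Gong, M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
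- [Léo14] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- [LV21] J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
- [MJTN20] B. Mason, L. Jain, A. Tripathy, R. Nowak. Finding all ε-good arms in stochastic bandits. NeurIPS, 2020.
- [MW18] S. Marano, P. Willett. Algorithms and fundamental limits for unlabeled detection using types. arXiv:1810.07563, 2018.
- [Rob51] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.
- [SJR17] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- [Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- [Wal47] A. Wald. *Sequential Analysis*. Wiley, 1947.
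- [WBH+22] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.
- [Whi88] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.
- [YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## A Proof of Theorem 1

We may assume $\theta>0$. Fix a countable dense set $\Theta_0\subset\Theta$. A *rounding* is a measurable map $\lambda\mapsto\lambda^\circ$ from $\Theta$ to a finite subset of $\Theta_0$. Its largest displacement can be made arbitrarily small.

### A.1 The case $c<\infty$

Suppose that, along a subsequence, the event $\{\tau\le\theta K,\text{ answer correct}\}$ has probability bounded away from zero. We show that $t_F(c,\eta)\le\theta$.

Interrupt the algorithm if it asks for more than $\theta K$ pulls. An interrupted run gives no answer, hence no incorrect one, and we assign it arbitrary labels for bookkeeping. Let $H$ be the history, including the answer.

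**Step 1: comparison with independent means.** Round the means to a $K^{-1/3}$-net of $\Theta$ with $O(K^{1/3})$ points. Let $F_K$ be the empirical law of the rounded means, so that $F_K\to F$. We compare two laws of a pair $(\boldsymbol\nu,H)$:

- Under $\mathbb P$, the algorithm runs on the random permutation of $\boldsymbol\mu$, and $\boldsymbol\nu$ is that permuted vector after rounding.
- Under $\bar{\mathbb P}$, the $\nu_a$ are i.i.d. with law $F_K$, and the algorithm runs on $\boldsymbol\nu$.

The law of $\boldsymbol\nu$ under $\mathbb P$ is $F_K^{\otimes K}$ conditioned on having empirical law $F_K$. By the method of types, this event has probability at least $(K+1)^{-O(K^{1/3})}$. Given $\boldsymbol\nu$, the true means are within $K^{-1/3}$ of $\boldsymbol\nu$. The chain rule and convexity give
$$\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le O(K^{1/3}\log K)+\theta K\cdot K^{-2/3}/2=o(K).$$
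For any event $E$ we have $\mathbb P(E)\log(1/\bar{\mathbb P}(E))\le\mathrm{KL}(\mathbb P\|\bar{\mathbb P})+\log2$. Hence events of $\bar{\mathbb P}$-probability $e^{-\Omega(K)}$ have vanishing $\mathbb P$-probability.

**Step 2: typical runs.** Let $S_{a,n}$ be the sum of the first $n$ rewards of arm $a$, and let $x_a=(N_a,S_{a,N_a})$ be its final state. Let $\hat Q$ be the empirical law of the outcomes $\xi_a=(x_a,y_a)$. Let $\hat m$ be the measure on $\mathcal X$ with mass $1/K$ at $(n,S_{a,n})$ for each $a$ and each $0\le n<N_a$. Its total mass is at most $\theta$.

Let $A_G$ be the Markov kernel from $x=(n,s)$ to $(n+1,s+X)$, where $\lambda\sim G(\cdot\mid x)$ and $X\sim\mathcal N(\lambda,1)$. Under $\bar{\mathbb P}$, given the past, the means are independent, with laws $F_K(\cdot\mid\text{current state})$.

Fix $\gamma>0$, $\varphi\in C_c(\mathcal X)$, $\psi\in C(\Theta\times\mathcal Y)$, and a deterministic sequence of priors $G_K$. Each of the following inequalities fails with $\bar{\mathbb P}$-probability $e^{-\Omega(K)}$:
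$$\big|\hat Q\varphi-\varphi(0,0)-\hat m(A_{F_K}\varphi-\varphi)\big|\le\gamma,\tag{5}$$
$$\Big|\Gamma_{\boldsymbol\nu,\boldsymbol y}\psi-\iint\psi(\lambda,y)\,F_K(d\lambda\mid x)\,\hat Q(dx,dy)\Big|\le\gamma,\tag{6}$$
$$M\triangleq\int\mathbf 1\{\text{answer incorrect for }\boldsymbol\lambda\}\prod_a\frac{p_{\lambda_a}(x_a)}{p_{F_K}(x_a)}\,G_K(d\lambda_a)\le\delta e^{\gamma K}.\tag{7}$$
For (5), apply Azuma's inequality to the increments of $\varphi$ along the pulls. For (6), apply Hoeffding's inequality given $H$. For (7), the product is the likelihood ratio of $H$ under $\boldsymbol\lambda$ and under $\bar{\mathbb P}$. So $\bar{\mathbb E}M\le\delta$, and Markov's inequality applies.

We use countably many of these statements. Take $\gamma$ rational, and $\varphi,\psi$ in countable sets that are dense for the supremum norm. Take $G_K=(1-u)G'+uF_K$, with $u\in(0,1)$ rational and $G'$ finitely supported in $\Theta_0$ with rational weights.

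By Step 1 and a diagonal argument, we can select for each $K$ in our subsequence *one run* that stops correctly within $\theta K$ pulls, in such a way that each statement holds for all large $K$. From now on these runs are fixed. Passing to a further subsequence, the verdict $z$ is constant, and $\hat m\to m$ and $\hat Q\to Q$ vaguely, with $m(\mathcal X)\le\theta$.

**Step 3: the limit comes from a rule.** The function $A_G\varphi(x)$ is jointly continuous in $(G,x)$. Since $\Theta$ is bounded, it vanishes at infinity uniformly in $G$. Thus $A_{F_K}\varphi\to A_F\varphi$ uniformly, and (5) yields
$$m+Q_{\mathcal X}=\iota+mA_F,\tag{8}$$
where $Q_{\mathcal X}$ is the state marginal of $Q$ and $\iota$ is the unit mass at $(0,0)$.

Define a rule $\rho$ as follows. In state $x$, it continues with probability $\frac{dm}{d(m+Q_{\mathcal X})}(x)$, and stops with label $y$ with probability $\frac{dQ(\cdot,y)}{d(m+Q_{\mathcal X})}(x)$.

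Draw the mean from $F$. By (8) and induction on $n$, the law of the state after $n$ pulls, on $\{N\ge n\}$, is the restriction of $m+Q_{\mathcal X}$ to $\{n\}\times\mathbb R$. Therefore
$$P^\rho_F=Q,\qquad\mathbb E_F^\rho N=m(\mathcal X)\le\theta.$$
In particular $Q$ has mass one, so $\hat Q\to Q$ weakly.

By (6), $\Gamma_{\boldsymbol\nu,\boldsymbol y}\to\Gamma_\rho$. The selected answers are correct and the rounding error vanishes, so $\ell_z(\Gamma_\rho)\le\eta$. This completes the proof for $c=0$.

**Step 4: an alternative drawn from the data.** Let $c>0$. Take $\Gamma\in\mathrm{Alt}_z(\eta)$ with first marginal $G$, and a law $\pi$ that is admissible in (1) and has finite divergence. It suffices to show that this divergence is at least $c$. Write $\pi=Q(d\xi)\kappa_\xi(d\lambda)$. Then
$$\mathrm{KL}(\pi\|G\otimes P^\rho)=\int D\,dQ,\qquad D(\xi)=\mathrm{KL}(\kappa_\xi\|G)+\int\log\frac{p_F(x)}{p_\lambda(x)}\,\kappa_\xi(d\lambda),$$
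and $D$ is $Q$-integrable.

Fix a rational $u\in(0,1)$, an integer $r\ge1$ and a rounding. Let $C=\{n\le r,\ |s|\le r\}\times\mathcal Y$ and $v=Q(C^c)$. Partition $C$ into finitely many cells with $Q$-null boundaries, on each of which $n$ and $y$ are constant. Denote by $C_i$ the cells of positive mass. The *mesh* is the maximum of the cell diameters and the rounding displacement.

Let $G^\circ$ be the law of $\lambda^\circ$ under $\pi$, and $\kappa_i$ its law given $\xi\in C_i$. Choose $G'$ in our countable family with $G'\ge(1-u)G^\circ$. Then
$$G_K\ge(1-u)^2G^\circ\qquad\text{and}\qquad G_K\ge uF_K.\tag{9}$$

Given the selected run, draw $\lambda_1,\dots,\lambda_K$ independently as follows, and write $\mathbf E$ for expectation over this draw.

- If $\xi_a\in C_i$, draw $\lambda_a\sim\kappa_i$ and set
$$U_a=\log\frac{\kappa_i(\lambda_a)}{(1-u)^2G^\circ(\lambda_a)}+\log\frac{p_{F_K}(x_a)}{p_{\lambda_a}(x_a)}.$$
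- Otherwise, draw $\lambda_a\sim F_K(\cdot\mid x_a)$ and set $U_a=\log(1/u)$.

The second case charges an arm only $\log(1/u)$, however often it was pulled. By (9), the measure $\frac{p_\lambda(x_a)}{p_{F_K}(x_a)}G_K(d\lambda)$ dominates $e^{-U_a}$ times the law of $\lambda_a$. Hence
$$M\ge\mathbf E\Big[\mathbf 1\{\Gamma_{\boldsymbol\lambda,\boldsymbol y}\in\mathrm{Alt}_z(\eta)\}\,e^{-\sum_aU_a}\Big].$$

The fraction of arms in $C_i$ tends to $Q(C_i)$. By the law of large numbers, the contribution of the cells to $\Gamma_{\boldsymbol\lambda,\boldsymbol y}$ converges to the law of $(\lambda^\circ,Y)$ under $\pi$ restricted to $\{\xi\in C\}$. The remaining mass tends to $v$. Since $\mathrm{Alt}_z(\eta)$ is open, the indicator equals one with probability tending to one, provided $v$ and the mesh are small enough.

The $U_a$ are independent and uniformly bounded. Chebyshev's inequality thus gives $\log M\ge-\sum_a\mathbf EU_a-o(K)$. By convexity and data processing,
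$$\sum_iQ(C_i)\,\mathrm{KL}(\kappa_i\|G^\circ)\le\int_C\mathrm{KL}(\kappa_\xi\|G)\,dQ.$$
Moreover, $p_{F_K}\to p_F$ uniformly on $C$, and $\log(p_F/p_\lambda)$ is uniformly continuous on $\Theta\times C$. Combining these facts with (7), for every rational $\gamma$, we obtain
$$c\le\limsup\frac1K\sum_a\mathbf EU_a\le\int_CD\,dQ+2\log\frac1{1-u}+v\log\frac1u+\omega,$$
where $\omega\to0$ with the mesh. Let the mesh tend to zero, then $r\to\infty$, then $u\to0$. This gives $c\le\int D\,dQ$. So $I_\rho\ge c$ on $\mathrm{Alt}_z(\eta)$, and $t_F(c,\eta)\le\theta$. ∎

### A.2 The case $c=\infty$

Suppose that $\mathbb P(\tau\le\theta L)$ is bounded away from zero along a subsequence. For each $K$, fix an ordering of $\boldsymbol\mu$ for which this remains true. Interrupt the algorithm if it asks for more than $\theta L$ pulls.

For $\boldsymbol\lambda\in\Theta^K$, the log-likelihood ratio $\Lambda$ of $\boldsymbol\mu$ against $\boldsymbol\lambda$ equals $\sum_aN_a(\mu_a-\lambda_a)^2/2$ plus a martingale. This martingale has at most $\theta L$ Gaussian increments, each of variance at most $d^2$. It exceeds $\gamma L$ with probability at most $e^{-\gamma^2L/(2\theta d^2)}$. Also, by a change of measure,
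$$\mathbb P_{\boldsymbol\mu}\big(\text{answer incorrect for }\boldsymbol\lambda,\ \Lambda\le(1-\gamma)L\big)\le e^{(1-\gamma)L}\delta=e^{-\gamma L}.$$

For a finite set $\Theta'\subset\Theta_0$, there are $e^{O(K)}=e^{o(L)}$ vectors with $\lambda_a\in\Theta'\cup\{\mu_a\}$ for all $a$. Put $W_a=KN_a/L$. By a union bound, with probability tending to one, all these vectors satisfy
$$\text{answer incorrect for }\boldsymbol\lambda\quad\Longrightarrow\quad\frac1K\sum_aW_a\frac{(\mu_a-\lambda_a)^2}2\ge1-2\gamma.\tag{10}$$

As before, select runs that stop within $\theta L$ pulls and eventually satisfy (10) for each $\Theta'$ and each rational $\gamma>0$. The $W_a$ have average at most $\theta$. Along a subsequence, the verdict $z$ is therefore constant and the empirical law of $(\mu_a,W_a,y_a)$ converges weakly to some $R$, with first marginal $F$ and $\mathbb E_RW\le\theta$.

Consider any coupling of $\lambda$ with $(\mu,W,Y)\sim R$ such that the law of $(\lambda,Y)$ lies in $\mathrm{Alt}_z(\eta)$. Choose $r$ with $R(W=r)=0$. Partition $\{W\le r\}$ into finitely many small cells with $R$-null boundaries and constant label. For an arm in a cell of positive mass, draw $\lambda_a$ independently from the law of $\lambda^\circ$ given that cell. For any other arm, put $\lambda_a=\mu_a$.

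For large $r$ and small mesh, the law of large numbers shows that the following two statements hold with probability tending to one:

- the answer is incorrect for $\boldsymbol\lambda$;
- the average in (10) is at most $\mathbb E[W(\mu-\lambda)^2/2]+\gamma$.

Since $\gamma$ is arbitrary, this expectation is at least one. Hence $T_F^*(\eta)\le\theta$. ∎

## B Proof of Theorem 2

Put $V(c,\eta)=t_F(c,\eta)/(1+c)$ for $c<\infty$, and $V(\infty,\eta)=T^*_F(\eta)$. We must prove correctness and the bound $\limsup\mathbb E\tau/(K+L)\le V(c,\eta')$.

### B.1 Correctness

The ball $\mathcal B$ takes finitely many values, so the choice of plan is measurable. Condition on the pilot. If the plan accepts an incorrect answer, then (3) gives an index $j$ with
$$Z_j+\sum_ag_j(\mu_a,y_a)\ge\log(2J/\delta).$$
By (2) and independence, the exponential of the left side has mean at most one. Step 3 therefore errs with probability at most $\delta/2$.

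We turn to step 4. For large $K$, every $\boldsymbol\lambda\in\Theta^K$ has an answer of loss at most $(\eta_0+\eta)/2$. To see this, take $z$ and $\Gamma$ with first marginal $F_{\boldsymbol\lambda}$ and $\ell_z(\Gamma)\le\eta_0$, and draw the labels independently from $\Gamma(\cdot\mid\lambda_a)$. Chebyshev's inequality, applied to a finite net of 1-Lipschitz functions, shows that $W_1(\Gamma_{\boldsymbol\lambda,\boldsymbol y},\Gamma)\to0$ in probability, uniformly in $\boldsymbol\lambda$. The claim follows because the losses are uniformly continuous.

Let $n=\lceil C(1+L/K)\rceil$, and let $\hat\mu_a$ be the new empirical means. The variable $n\sum_a(\hat\mu_a-\mu_a)^2$ is $\chi^2_K$, so it is at most $2K+3\log(2/\delta)$ with probability at least $1-\delta/2$. Projection onto $\Theta$ at most doubles each error. On this event, the average absolute error is at most $2\sqrt{5/C}$. For $C$ large, this changes the loss of any answer by less than $(\eta-\eta_0)/2$. So step 4 errs with probability at most $\delta/2$.

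### B.2 Good plans exist

**Lemma 8.** *Let $\theta>V(c,\eta')$. There is a neighbourhood $\mathcal U$ of $F$ such that, for all large $K$, some valid plan is reliable at every $G\in\mathcal U$ and satisfies*
$$N=O(1+L/K),\qquad K\sup_{G\in\mathcal U}\mathbb E_GN\le\theta(K+L).$$

*Proof for $c<\infty$.* Choose $(\rho,z)$ feasible for $t_F(c,\eta')$ with $\mathbb E^\rho_FN<\theta(1+c)$, and put $Q=P^\rho_F$. If $c=0$, add an ignored pull with small probability, so that $Q(N\ge1)>0$. By Lemma 4, $I_\rho>c$ on the compact set $\mathcal A=\{\ell_z\ge\eta\}$.

For each $\Gamma\in\mathcal A$, Lemma 5 provides a pair $(f,g)$ with $Qf+\Gamma g>c$. This inequality persists near $\Gamma$. By compactness, there are finitely many pairs and $\gamma>0$ such that
$$\max_{j\le J}\,(Qf_j+\Gamma g_j)\ge c+3\gamma\qquad\text{on }\mathcal A.$$
Truncate $\rho$ beyond all the corresponding integers $n_1$. Then (2) holds, $\mathbb E_Ff_j=Qf_j$, and the cost does not increase.

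Set $b_j=K(Qf_j-2\gamma)$. Condition (3) holds once $K(c+\gamma)\ge L+\log(2J)$, which is true for large $K$. Since $N$ is bounded, $\mathbb E_Gf_j$ and $\mathbb E_GN$ are continuous in $G$. On a small neighbourhood $\mathcal U$ we therefore have the required cost and $\mathbb E_Gf_j\ge Qf_j-\gamma$. The left side of (4) is then $O(1/K)$.

*Proof for $c=\infty$.* Choose $(R,z)$ feasible for $T^*_F(\eta')$ with $\mathbb E_RW<\theta$. By Lemma 4, $I_R>1$ on $\mathcal A=\{\ell_z\ge\eta\}$. Let $\bar\Theta$ be the convex hull of $\Theta$.

We use Kantorovich duality [Vil09, Theorem 5.10]. For a lower semicontinuous cost with values in $[0,\infty]$ on a product of Polish spaces, the optimal transport cost is the supremum of $R\varphi+\Gamma\psi$ over bounded continuous $\varphi,\psi$ whose sum is at most the cost. Apply this with infinite cost for unequal labels, and use the compactness of $\mathcal A$ as above. We obtain finitely many pairs, $u\in(0,1)$ and $\gamma>0$ such that
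$$\varphi_j(m,w,y)+\psi_j(\lambda,y)\le w(m-\lambda)^2/2\qquad(m\in\bar\Theta,\ w\ge0,\ \lambda\in\Theta,\ y\in\mathcal Y),\tag{11}$$
$$\max_j\,(1-u)(R\varphi_j+\Gamma\psi_j)\ge1+4\gamma\qquad\text{on }\mathcal A.\tag{12}$$

Write $c_K=L/K$, and let $\zeta$ be a standard Gaussian variable independent of $(\mu,W,Y)\sim R$. For an integer $n_0$, define the following rule.

1. Pull the arm $n_0$ times, with empirical mean $\tilde\mu$.
2. Draw $(W,Y)$ from its conditional law given $\mu+\zeta/\sqrt{n_0}=\tilde\mu$. Let $W'$ be $W$ clipped to $[1/n_0,n_0]$.
3. Make $\lceil c_KW'\rceil$ more pulls, and let $\hat\mu$ be their mean projected onto $\bar\Theta$. Return $Y$.

Set
$$f_j=(1-u)c_K\,\varphi_j(\hat\mu,W',Y),\quad g_j=(1-u)c_K\,\psi_j+\tfrac12\log u,\quad b_j=L\big((1-u)R\varphi_j-3\gamma\big).$$
Condition (2) follows from (11) and $\mathbb Ee^{(1-u)\zeta^2/2}=u^{-1/2}$. By (12), the left side of (3) is at least $(1+\gamma)L+\frac K2\log u$. This suffices for large $K$, since $K=o(L)$.

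When the mean is drawn from $F$, the triple $(\tilde\mu,W,Y)$ has the law of $(\mu+\zeta/\sqrt{n_0},W,Y)$ under $R$. Hence the joint law of the true mean, $W'$ and $Y$ tends to $R$ as $n_0\to\infty$, and $\mathbb E_FW'\le\mathbb E_RW+1/n_0$. Fix $n_0$ so large that $\mathbb E_FW'<\theta$ and each $\varphi_j$ has mean within $\gamma$ of $R\varphi_j$ under this joint law.

As $c_K\to\infty$, we have $\mathbb E_\lambda\varphi_j(\hat\mu,W',Y)\to\mathbb E_\lambda\varphi_j(\lambda,W',Y)$ uniformly in $\lambda$. The limit is continuous in $\lambda$, and so is $\mathbb E_\lambda W'$. On a small neighbourhood $\mathcal U$ and for large $K$, we thus have
$$K\mathbb E_Gf_j-b_j\ge\gamma L,\qquad\sup_{G\in\mathcal U}\mathbb E_GW'<\theta.$$
The left side of (4) is $O(Kc_K^2/L^2)=O(1/K)$. The bound $N\le n_0+1+c_KW'$ gives the two remaining claims. ∎

### B.3 Expected cost

In one dimension, $W_1$ is the $L^1$ distance between distribution functions. The $k$ true means drawn in the pilot therefore have an empirical law within $d/(2\sqrt k)$ of $F_{\boldsymbol\mu}$ in expectation. Estimating and rounding them adds $O(k^{-1/2})$. By Markov's inequality, $\mathbb P(F_{\boldsymbol\mu}\notin\mathcal B)=O(k^{-1/4})$.

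Fix $\theta>V(c,\eta')$. For large $K$, the event $F_{\boldsymbol\mu}\in\mathcal B$ implies $\mathcal B\subset\mathcal U$, so the plan of Lemma 8 is a candidate in step 2. The chosen plan then has expected cost at most $\theta(K+L)+K/k$, and it rejects with probability at most $1/k$.

In all cases, step 3 costs at most $k^{1/8}(K+L)$ and step 4 costs $O(K+L)$. Therefore
$$\mathbb E_{\boldsymbol\mu}\tau\le k^2+\theta(K+L)+K/k+O(k^{-1/8})(K+L)=(\theta+o(1))(K+L).\qquad∎$$

## C Proof of Corollary 3

We first show that if $c_j\in(0,\infty)$ tends to $c\in[0,\infty]$ and $\eta_0<\eta_1<\eta_2$, then
$$\limsup_jV(c_j,\eta_2)\le V(c,\eta_1),\qquad V(c,\eta_2)\le\liminf_jV(c_j,\eta_1).\tag{13}$$
Apply Theorems 1 and 2 at the fixed ratio $c_j$. They provide $K_j\ge j$ with $L_j=c_jK_j\ge j$, and an instance $\boldsymbol\mu^j$ whose empirical law is within $1/j$ of $F$, such that
$$V(c_j,\eta_2)-\frac1j\le\frac{\mathcal C_{\eta_2}(\boldsymbol\mu^j,e^{-L_j})}{K_j+L_j}\le V(c_j,\eta_1)+\frac1j.$$
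By the same theorems along this diagonal sequence, all limit points of the middle term lie in $[V(c,\eta_2),V(c,\eta_1)]$. This proves (13). Taking $c=0$ and $c=\infty$ gives the two limits stated after the corollary.

Now take any sequence of risks, and pass to a subsequence on which $L/K\to c$. Theorem 1 gives
$$\mathcal C_\eta(\boldsymbol\mu,\delta)/(K+L)\ge(1-\delta)V(c,\eta)-o(1).$$
For the upper bound, put $\delta'=\min(\delta,1/K)$. With probability $\delta-\delta'$, answer arbitrarily without sampling. Otherwise, run Algorithm 1 at risk $\delta'$. This procedure is $\delta$-correct, and $\log(1/\delta')=L+o(K)$. For $\eta_1\in(\eta',\eta)$, Theorem 2 gives
$$\mathcal C_\eta(\boldsymbol\mu,\delta)/(K+L)\le(1-\delta)V(c,\eta_1)+o(1).$$
We conclude by applying (13) to the pairs $(\eta,\eta'')$ and $(\eta',\eta_1)$. ∎

## D Proofs for Section 4

If $\pi$ has first marginal $G$, the chain rule shows that for every $G'$,
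$$\mathrm{KL}(\pi\|G\otimes P^\rho)\le\mathrm{KL}(\pi\|G'\otimes P^\rho).\tag{14}$$

### D.1 Proof of Proposition 6

For a rule of finite cost, let $\Lambda=\Delta S-N\Delta^2/2$. Let $w=1/(1+e^{|\Lambda|})$ be the posterior probability of the less likely mean. Wald's equation gives
$$\tfrac{\Delta^2}2\,\mathbb E_FN=\mathbb E_F[\Lambda\tanh(\Lambda/2)]=\mathbb E_F\Psi(w).\tag{15}$$

**Upper bound.** Stop when $|\Lambda|\ge\log\frac{1-w_c}{w_c}$ and return the more likely mean. By symmetry, the error probability is at most $w_c$ under either mean. This settles feasibility for $c=0$. For $c>0$, data processing gives $I_\rho\ge\mathrm{kl}(\eta,w_c)=c$ on the alternatives.

Gaussian laws have decreasing mean residual life, so the mean overshoot is at most $\Delta+\Delta^2/2$. The map $v\mapsto v\tanh(v/2)$ is 2-Lipschitz, and (15) gives the bound.

**Lower bound.** The function $\Psi$ is convex and decreasing on $(0,1/2]$. For $c=0$, feasibility implies $\mathbb Ew\le\eta$, and Jensen's inequality concludes.

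Let $c>0$ and suppose that $\mathbb E\Psi(w)<\Psi(w_c)$. Choose $\bar w\in(w_c,\eta)$ with $\mathbb E\Psi(w)\le\Psi(\bar w)$. We show that the rule is infeasible.

Let $w'\ge w$ be the posterior probability that the label is wrong. If $\mathbb Ew'>\eta$, then $\Gamma_\rho$ is an alternative and we are done. Otherwise, choose $a\ge0$ such that $\kappa=(1+a)w'/(1+aw')$ has mean $\eta$. Let $\pi$ make the label wrong with probability $\kappa$ given $\xi$. By (14) with $G'=F$, its divergence is at most
$$\mathbb E\,\mathrm{kl}(\kappa,w')=\mathbb Eh(w')\le\mathbb Eh(w),\qquad h(w)\triangleq\eta\log(1+a)-\log(1+aw).$$
It suffices to prove $\mathbb Eh(w)\le\mathrm{kl}(\eta,\bar w)$. Indeed, $\mathrm{kl}(\eta,\bar w)<c$, so a slight increase of $a$ then gives an alternative with $I_\rho<c$. The case $a=0$ is trivial, so let $a>0$.

On $(0,1/2)$ define
$$q(w)=-w\Psi'(w)=2w\log\frac{1-w}w+\frac{1-2w}{1-w},\qquad r(w)=\frac{aw}{1+aw}.$$
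Then $h'/\Psi'=r/q$. The derivative
$$q'(w)=2\log\frac{1-w}w-\frac2{1-w}-\frac1{(1-w)^2}$$
is decreasing, so $q$ is concave, with $q(0+)=1$. Moreover,
$$q\le1+2w\log\tfrac1w-w\le1+2e^{-3/2}<\tfrac32,\qquad wq'\le2w\log\tfrac1w-3w\le2e^{-5/2}<\tfrac14.$$
Since $q\ge1$ wherever $q'>0$, we get $wq'/q<1/4$. Now $w\,(\log(r/q))'=1-r-wq'/q$. So $r/q$ increases while $r\le3/4$, and it exceeds $1/2$ when $r>3/4$.

Let $w_1=\min(\bar w,1/a)$ and $m=(r/q)(w_1)$, and note that $r(w_1)\le1/2$. Then $r/q\le m$ to the left of $w_1$. Also $r/q\ge m$ to its right: either $q(w_1)\ge1$ and then $m\le1/2$, or $q(w_1)<1$ and then $q$ decreases beyond $w_1$. Integrating, we obtain
$$h(w)\le h(w_1)+m\big(\Psi(w)-\Psi(w_1)\big)\qquad\text{on }(0,1/2].$$
The Gibbs formula gives $h(w_1)\le\mathrm{kl}(\eta,w_1)$. Hence
$$\mathbb Eh(w)\le\mathrm{kl}(\eta,w_1)-m\big(\Psi(w_1)-\Psi(\bar w)\big).$$

If $w_1=\bar w$, we are done. Otherwise $r(w_1)=1/2$, so $m\ge1/3\ge\eta$. For $w\le\eta$,
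$$\frac{\partial_w\mathrm{kl}(\eta,w)}{\Psi'(w)}=\frac{\eta-w}{(1-w)q(w)}\le\frac{\eta-w}{1-2w}\le\eta.$$
Thus $\mathrm{kl}(\eta,w_1)-\mathrm{kl}(\eta,\bar w)\le m(\Psi(w_1)-\Psi(\bar w))$, which finishes the proof. ∎

### D.2 Proof of Proposition 7

The verdict $-$ is infeasible, because $F$ itself is an alternative to it. We therefore use the verdict $+$ and identify $\Gamma$ with $p$. Every $p\le3\alpha/4$ is an alternative, and every alternative has $p<9\alpha/8$. For $c=0$ no pull is needed, so let $c>0$.

**Lower bound.** Let $\rho$ be feasible, and drop it from the notation. Taking $p=0$ gives
$$c\le\mathrm{KL}(P_F\|P_0)\le2\alpha\,\mathrm{KL}(P_1\|P_0)\le\mathbb E_FN/2.$$

Suppose next that $\mathbb E_FN\le1/8$. Let $G'(\{1\})=\alpha/2$ and $\pi=P_F(d\xi)\,G'(d\lambda\mid x)$. The event $\{N\ge1\}$ is independent of the mean and has probability at most $1/8$. Since $G'(\{1\}\mid x)\le F(\{1\}\mid x)$,
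$$\pi(\lambda=1)\le\alpha/2+2\alpha/8=3\alpha/4.$$
So the first marginal of $\pi$ is an alternative, and (14) gives
$$c\le\mathrm{KL}(P_F\|P_{G'})\le\chi^2(P_F\|P_{G'})\le\frac{9\alpha}2\int\frac{(dP_1-dP_0)^2}{dP_0+dP_1}.$$
The last integral is at most
$$2\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le2\,\mathrm{KL}(P_0\|P_1)\le\mathbb E_0N\le\tfrac43\mathbb E_FN.$$
Hence $c\le6\alpha\,\mathbb E_FN$. Altogether,
$$t_F(c,\eta)\ge\max\big\{2c,\ \min\{1/8,\ c/(6\alpha)\}\big\},$$
which has the required order.

**Upper bound.** Fix $\beta\in(0,1]$ and $v>0$, and put $A=v+\log(10/\alpha)$. With probability $1-\beta$, make no pull. Otherwise, sample until $S-N/2$ leaves $(-3,A)$, and call an exit at the top a *hit*.

A sampled arm makes $O(1)$ pulls on average under mean $0$, and $O(1+A)$ under mean $1$. So $\mathbb E_FN=O(\beta(1+\alpha v))$. By Wald's error bounds, a sampled arm is a hit with probability at least $1-e^{-3}>0.95$ under mean $1$, and at most $e^{-A}$ under mean $0$.

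Apply Lemma 5(1) with $f=v\mathbf 1\{\text{hit}\}$ and $g(\lambda)=-\log\mathbb E_\lambda e^f$. On the alternatives,
$$I_\rho\ge1.9\,\alpha\beta v-\tfrac98\alpha\log\big(1+\beta(e^v-1)\big)-\alpha\beta/10.$$

- If $c\le\alpha/10$, take $v=1/2$ and $\beta=10c/\alpha$. Using $\log(1+x)\le x$, we get $I_\rho\ge\alpha\beta/10=c$, at cost $O(c/\alpha)$.
- If $c>\alpha/10$, take $\beta=1$ and $v=3c/\alpha$. Then $I_\rho\ge2.3c-\alpha/10\ge c$, at cost $O(1+c)$. In this range $1+c\le11c/\alpha$.

In both cases the cost is $O(\min\{c/\alpha,1+c\})$. ∎
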